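# A Short Proof of the Attouch–Cominetti Theorem on Steepest Descent Coupled with Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a strong solution of $0\in\dot u(t)+\partial f(u(t),\varepsilon(t))$ in a Hilbert space, where $\varepsilon(t)$ decreases to $0$ and the minimizers $x(\varepsilon)$ of the convex functions $f(\cdot,\varepsilon)$ form a locally absolutely continuous path converging to $x^*$. Attouch and Cominetti proved that $u(t)\to x^*$ when the modulus of strong monotonicity of $\partial f(\cdot,\varepsilon(t))$ is not integrable at infinity, and the path either has finite length or is traversed slowly relative to that modulus. We prove both cases by one short argument, which looks back to the last time at which $u$ was close to the path. It needs no Grönwall lemma and no integrating factor. As a complement, we show that in both cases strong monotonicity is needed only on one ball containing $x^*$ in its interior.

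## 1. Introduction

Consider a convex minimization problem in a real Hilbert space $H$, approximated by problems

$$\min\{f(x,\varepsilon):x\in H\}\tag{$P_\varepsilon$}$$

whose unique solutions $x(\varepsilon)$ converge to a point $x^*$ as $\varepsilon\to0$. To reach $x^*$ without solving each $(P_\varepsilon)$, Attouch and Cominetti [2] let the parameter decrease during the descent:

$$\dot u(t)+\partial f(u(t),\varepsilon(t))\ni0,\qquad u(0)=u_0.\tag{DADA}$$

Their main result [2, Theorems 3.2 and 3.3] gives $u(t)\to x^*$ when the modulus $b(t)$ of strong monotonicity of $\partial f(\cdot,\varepsilon(t))$ is not integrable at infinity. It has two cases:

- The optimal trajectory is "short": it has finite length. Strong monotonicity is then assumed on bounded sets.
- The optimal trajectory may be "long", but the speed of $y(t)=x(\varepsilon(t))$ is $o(b(t))$. Strong monotonicity is then assumed on all of $H$.

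The purpose of this note is to give a simpler proof of both cases. The following example shows the idea.

**Example.** If $f(x,\varepsilon(t))=\frac12b(t)|x-y(t)|^2$, then $u$ runs straight towards $y$ at speed $b\,d$, where $d=|u-y|$. While $d\ge2\delta$, the motion of $u$ reduces the gap by at least $2\delta\int b$. The motion of $y$ increases it by at most the length that $y$ travels, and in both cases above this is eventually at most $\delta+\delta\int b$. So the gap cannot stay above $2\delta$ forever, and once it has come down to $2\delta$ it can never exceed $3\delta$.

Section 3 shows that this reasoning is already the general proof.

The proof in [2] derives a differential inequality for $d^2$, multiplies it by an integrating factor, applies a square-root comparison lemma, and passes to the limit separately in the two cases. Section 4 of [2] repeats the computation after a change of time. The simplest earlier route that we know applies Grönwall's lemma directly to $\dot d\le-bd+|\dot y|$, as Davydov et al. [4, Theorem 2] do for a constant modulus in finite dimension. We compare it with ours in Section 5.1. Attouch, Cabot and Czarnecki [1] extend the finite-length case to functions with a strong minimum. Related results are in [3] for Tikhonov regularization, [10] for nonexpansive maps, and [7] for moving sets of equilibria.

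The ideas we use are classical in other settings. Looking back to the start of the current excursion is the device behind Loynes' formula for queues [5]. Trapping a trajectory by a decay estimate valid outside a ball is standard in input-to-state stability [8]. Our condition (5) is a form of the "diminishing perturbation" condition of Strauss and Yorke [9], and Xu's lemma [11] likewise treats summable and relatively small errors together for sequences. The comparison of $u$ with $y$ through inequality (1) comes from [2]. Our contribution is to combine these into a proof in which no differential inequality has to be solved.

## 2. Basic Assumptions

We work under the hypotheses of [2, Section 2].

- For each $\varepsilon>0$, the function $f(\cdot,\varepsilon):H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and strictly convex, with minimizer $x(\varepsilon)$.
- The path $x(\cdot)$ is absolutely continuous on compact subintervals of $(0,\infty)$, with derivative $x'$, and $x(\varepsilon)\to x^*$ in norm as $\varepsilon\to0$.
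- The parametrization $\varepsilon:[0,\infty)\to(0,\infty)$ is continuous and decreases to $0$.
- The function $u$ is absolutely continuous on compact intervals and satisfies (DADA) almost everywhere.

Condition $(H)$ is that, for each $\varepsilon>0$ and some $\beta(\varepsilon)>0$,

$$\langle v_1-v_2,z_1-z_2\rangle\ge\beta(\varepsilon)|z_1-z_2|^2\qquad\text{whenever }v_i\in\partial f(z_i,\varepsilon).\tag{$H$}$$

Condition $(H_K)$ is the same inequality restricted to $|z_1|,|z_2|\le K$, with a modulus $\beta_K(\varepsilon)>0$.

A function $b\ge0$ is *not integrable at infinity* if it is measurable and $\int_T^\infty b=\infty$ for every $T$. In [2] the moduli are taken to have finite integrals on bounded intervals, so this is the condition $\int_0^\infty b=\infty$ used there.

We write

$$y(t)=x(\varepsilon(t)),\qquad d(t)=|u(t)-y(t)|,\qquad \ell(s,t)=\int_{\varepsilon(t)}^{\varepsilon(s)}|x'(\eta)|\,d\eta\quad(s\le t).$$

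The length $\ell$ is finite and additive over adjacent intervals, and $|y(t)-y(s)|\le\ell(s,t)$. Since $y$ is continuous and tends to $x^*$, it is bounded, and our task is to prove that $d(t)\to0$.

Because $-\dot u\in\partial f(u,\varepsilon)$ and $0\in\partial f(y,\varepsilon)$, the inequality

$$\langle\dot u,u-y\rangle\le-b\,d^2\qquad\text{a.e.}\tag{1}$$

always holds with $b=0$. It holds with $b=\beta\circ\varepsilon$ under $(H)$, and with $b=\beta_K\circ\varepsilon$ under $(H_K)$ if $|u|,|y|\le K$.

## 3. The "Slow" Parametrization

### 3.1. *The distance to the optimal trajectory*

**Lemma 3.1.** *Suppose that (1) holds with a measurable $b\ge0$. Let $\rho>0$ and $0\le T\le t$, with $d(t)>\rho$. Then there is $s\in[T,t]$, with $s=T$ or $d(s)=\rho$, such that*

$$d(t)+\rho\int_s^tb\;\le\;d(s)+\ell(s,t).\tag{2}$$

*Proof.* Let $[s,t]$ be the largest subinterval of $[T,t]$ ending at $t$ on which $d\ge\rho$. By continuity, $s=T$ or $d(s)=\rho$. On $[s,t]$ the unit vector $n=(u-y)/d$ is continuous, and (1) gives

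$$\langle n,\dot u\rangle\le-\rho\,b\qquad\text{a.e. on }[s,t].\tag{3}$$

For $s\le p\le q\le t$, the Cauchy–Schwarz inequality yields

$$d(q)-d(p)\le\big\langle n(q),(u-y)(q)-(u-y)(p)\big\rangle\le\int_p^q\langle n(q),\dot u(r)\rangle\,dr+\ell(p,q).\tag{4}$$

Sum (4) over a partition of $[s,t]$ and let the mesh tend to $0$. As $n$ is uniformly continuous and $\dot u$ is integrable, we get $d(t)-d(s)\le\int_s^t\langle n,\dot u\rangle+\ell(s,t)$. Now use (3). ∎

### 3.2. *"Short" and "long" optimal trajectories*

Parts (a) and (b) of the next statement are Theorems 3.2 and 3.3 of [2].

**Theorem 3.2** (Attouch–Cominetti). *Under the assumptions of Section 2, $u(t)\to x^*$ in norm in each of the following cases.*

*(a) We have $\int_0^{\varepsilon(0)}|x'|<\infty$. For every $K>0$, condition $(H_K)$ holds and $\beta_K\circ\varepsilon$ is not integrable at infinity.*

*(b) Condition $(H)$ holds and $\beta\circ\varepsilon$ is not integrable at infinity. We have $|x'|\le1/\gamma$ a.e. for a positive function $\gamma$, the parametrization $\varepsilon(t)$ is locally absolutely continuous for large $t$, and*

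$$\lim_{t\to\infty}\frac{\dot\varepsilon(t)}{\beta(\varepsilon(t))\,\gamma(\varepsilon(t))}=0.$$

The absolute continuity in (b) is implicit in the use of $\dot\varepsilon$ in [2]. Section 5.2 shows that making it explicit loses nothing.

*Proof.* In case (a), Lemma 3.1 with $b=0$, $T=0$, $\rho=1$ gives $d\le\max\{1,d(0)\}+\int_0^{\varepsilon(0)}|x'|$. Hence $|u|,|y|\le K$ for some $K$, and we take $b=\beta_K\circ\varepsilon$. In case (b) we take $b=\beta\circ\varepsilon$. In both cases (1) holds, and for each $\delta>0$ there is $T$ such that

$$\ell(s,t)\le\delta+\delta\int_s^tb\qquad\text{for all }T\le s\le t.\tag{5}$$

Indeed, for large $s$ we have $\ell(s,t)\le\int_0^{\varepsilon(s)}|x'|\le\delta$ in case (a). In case (b), the change of variable $\eta=\varepsilon(r)$ gives $\ell(s,t)=\int_s^t|x'(\varepsilon(r))|\,|\dot\varepsilon(r)|\,dr\le\delta\int_s^tb$. (Here $x'$ is set to $0$ on a Borel null set, so that $|x'|\le1/\gamma$ everywhere.)

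Let $t\ge T$ be so large that $\delta\int_T^tb\ge d(T)$. If $d(t)>2\delta$, Lemma 3.1 with $\rho=2\delta$, combined with (5), gives

$$d(t)\le d(s)+\delta-\delta\int_s^tb,\qquad\text{where }s=T\text{ or }d(s)=2\delta.$$

The first alternative would imply $d(t)\le\delta$, so the second holds and $d(t)\le3\delta$. Thus $d(t)\le3\delta$ for all large $t$, and $\delta$ is arbitrary. ∎

## 4. A Complement: Strong Monotonicity on One Ball

The proof of the theorem is complete, and this section is not needed for it. In [2], the long case requires the global condition $(H)$ because no a priori bound on $u$ is available. Our argument uses (1) only through (3), and (3) follows from strong monotonicity near $y$ alone.

**Lemma 4.1.** *Let $g$ be proper, lower semicontinuous and convex, with minimizer $y$, and let $b,\rho>0$. Suppose that $\langle w,z-y\rangle\ge b|z-y|^2$ whenever $w\in\partial g(z)$ and $|z-y|\le\rho$. Then*

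$$\langle v,u-y\rangle\ge b\rho\,|u-y|\qquad\text{whenever }v\in\partial g(u)\text{ and }|u-y|\ge\rho.$$

*Proof.* We may assume $|u-y|>\rho$. Let $p$ be the point of the segment $[y,u]$ with $|p-y|=\rho$. Then $g(p)<\infty$ and $u-p=\kappa(p-y)$ with $\kappa>0$.

For $\lambda>0$, let $z$ minimize $g+|\cdot-p|^2/(2\lambda)$, so that $w=(p-z)/\lambda\in\partial g(z)$. Monotonicity gives $\langle p-z,z-y\rangle\ge0$, whence $|z-y|\le\rho$. Minimality gives $|z-p|^2\le2\lambda(g(p)-g(y))$, so $z\to p$ as $\lambda\to0$. Since $u-z=\kappa(z-y)+(\kappa+1)(p-z)$,

$$\langle v,u-z\rangle\ge\langle w,u-z\rangle\ge\kappa\langle w,z-y\rangle\ge\kappa b|z-y|^2.$$

Letting $\lambda\to0$ gives $\langle v,p-y\rangle\ge b\rho^2$, which is the claim. ∎

**Proposition 4.2.** *Under the assumptions of Section 2, suppose that $(H_K)$ holds for one $K>|x^*|$ and that $b=\beta_K\circ\varepsilon$ is not integrable at infinity. Suppose that for each $\delta>0$ there is $T$ satisfying (5). Then $u(t)\to x^*$ in norm.*

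*Proof.* Fix $\delta>0$ with $|x^*|+3\delta\le K$. Choose $T$ so that (5) holds and $|y(t)-x^*|\le\delta$ for $t\ge T$. By Lemma 4.1, inequality (3) holds with $\rho=2\delta$ at almost every time after $T$ at which $d\ge2\delta$. So Lemma 3.1 is valid for this $\rho$ and this $T$, and the last paragraph of the proof of Theorem 3.2 applies unchanged. ∎

The verification of (5) in Section 3 did not use strong monotonicity. Hence in case (a) a single $K>|x^*|$ suffices, and in case (b) one may replace $(H)$ and $\beta$ by $(H_K)$ and $\beta_K$ for such a $K$.

## 5. Appendix

### 5.1. *Comparison with the Grönwall argument*

Even in its streamlined form, the earlier argument has to do the following, in addition to bounding $u$ in case (a).

1. Establish $\dot d\le-bd+|\dot y|$ almost everywhere, including where $d$ vanishes.
2. Solve this inequality, obtaining
$$d(t)\le e^{-\int_T^tb}\,d(T)+\int_T^te^{-\int_r^tb}\,|\dot y(r)|\,dr.$$
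3. Show that the weighted integral becomes small, by one argument for finite length and another for slow speed.

In Section 3, the zeros of $d$ are never met, and neither $d$ nor $y$ is differentiated. Step 2 disappears. Step 3 becomes a single substitution of (5) into (2), and the same lemma supplies the bound on $u$.

Our proof of case (a) also covers every continuous decreasing $\varepsilon(t)$, as the statement in [2] allows, whereas the computation there treats $\varepsilon(t)$ as absolutely continuous. The Grönwall formula remains the better tool for convergence rates such as those of [2, Section 5.1], which we do not reprove.

### 5.2. *The meaning of $\dot\varepsilon$ in case (b)*

If $\dot\varepsilon(t)$ exists and is finite at every large $t$, then $\varepsilon$ is automatically locally absolutely continuous there. Indeed, a monotone function has a locally integrable derivative, and an everywhere differentiable function with integrable derivative is the integral of that derivative [6, Theorem 7.21]. If $\dot\varepsilon$ is understood only almost everywhere, the conclusion can fail without absolute continuity.

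**Example.** Let $H=\mathbb C$, viewed as a real plane. Let $\tau$ be a continuous, strictly increasing function on $[0,\infty)$ that fixes the integers and has $\dot\tau=0$ a.e. Put

$$\varepsilon(t)=\frac1{2+\tau(t)},\qquad x(\varepsilon)=i\varepsilon e^{i/\varepsilon},\qquad\beta(\varepsilon)=\frac{\varepsilon}{10},\qquad u(t)=e^{i(t+2)}.$$

At time $t$, set $w=u-y$ and $p=-\dot u-\beta w$. Since $|\tau(t)-t|\le1$, we have $\langle-\dot u,w\rangle=\varepsilon\cos(\tau(t)-t)\ge\varepsilon/2$. As $|w|\le3/2$, it follows that $\langle p,w\rangle>0$. Define

$$f(z,\varepsilon(t))=\frac\beta2|z-y|^2+\frac{\langle p,z-y\rangle^2}{2\langle p,w\rangle},$$

and keep only the first term for $\varepsilon>1/2$.

The minimizer is $x(\varepsilon)$, condition $(H)$ holds, and $\nabla f(u,\varepsilon)=\beta w+p=-\dot u$. Moreover $\beta\circ\varepsilon$ is not integrable at infinity, $|x'|\le1+1/\varepsilon$, and $\dot\varepsilon=0$ a.e. Yet $|u(t)|=1$ for all $t$, while $x^*=0$.

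## References

1. H. Attouch, A. Cabot, and M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, arXiv:1601.00767.
2. H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* **128** (1996), 519–540.
3. R. Cominetti, J. Peypouquet, and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* **245** (2008), 3753–3763.
4. A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, Time-varying convex optimization: A contraction and equilibrium tracking approach, arXiv:2305.15595.
5. R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, *Proc. Cambridge Philos. Soc.* **58** (1962), 497–520.
6. W. Rudin, "Real and Complex Analysis," 3rd ed., McGraw-Hill, New York, 1987.
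7. H. Saoud, Equilibria in motion: Stability, tracking, and convergence, arXiv:2606.28422.
8. E. D. Sontag, Smooth stabilization implies coprime factorization, *IEEE Trans. Automat. Control* **34** (1989), 435–443.
9. A. Strauss and J. A. Yorke, Perturbing uniform asymptotically stable nonlinear systems, *J. Differential Equations* **6** (1969), 452–483.
10. G. Vigeral, Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces, arXiv:0904.2342.
11. H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* **66** (2002), 240–256.
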